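# Allocation of Indivisible Items with Common Multi-Criteria Preferences: Approximating Total Satisfaction Is as Hard with Four Criteria as with Any Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible items to $k$ agents who share a partial order over the items. The satisfaction of an agent is the number of items that it receives or for which it receives a more preferred item. Minimizing total dissatisfaction in this model is known to be NP-hard, but the bound obtained by counting predecessors is attained on several special graph classes. We ask what happens when the order arises from rating the items on a small number of criteria.

Our main result is that four criteria already produce the worst case. For every fixed $k$, any preference graph can be transformed in polynomial time into one given by four criteria, with an arbitrarily small change in the optimum per item. Hence total satisfaction has the same approximation threshold for four criteria as for arbitrary preference graphs. The transformation extends to every constraint optimization problem of bounded arity over a fixed domain. We also show that the worst-case ratio between the optimal total satisfaction and the counting bound is exactly $1+1/k-(1-1/k)^{k-1}$, both for four criteria and in general.

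Fewer criteria are easier. With two, the counting bound is always attained. With three, the problem is NP-hard for every fixed $k\ge3$, but for fixed $k$ and given ratings, total satisfaction admits a polynomial-time approximation scheme.

## 1 Introduction

When a group divides a set of indivisible objects, its members may agree on many comparisons between the objects without being able to put a price on any of them. Chiarelli, Dallard, Darmann, Lendl, Milanič, Muršič and Pferschy [7] model this situation by a common *preference graph*, a directed acyclic graph on the items. An item *dominates* every item reachable from it, including itself. The *satisfaction* of an agent is the number of items dominated by its bundle, and its *dissatisfaction* is the number of remaining items. The aim is to minimize total dissatisfaction or, equivalently, to maximize total satisfaction.

An item that is dominated by $j$ items can contribute to the satisfaction of at most $j$ agents. Summing over the items gives a bound on the optimum, and an allocation attaining this *counting bound* is called *good*. It is shown in [7] that good allocations exist for two agents, and for any number of agents on polytrees, $s,t$-series-parallel graphs and out-cacti. On the other hand, deciding whether a good allocation exists is NP-hard for every fixed number $k\geq3$ of agents.

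One of the reasons given in [7] for using a partial order is that items may have several attributes which cannot be traded off against each other. This suggests a different way of restricting the preferences. Suppose that every item is rated on $d$ criteria, and that one item dominates another exactly when it is at least as good on each criterion. Every partial order arises in this way for some $d$, but in applications $d$ is often small.

**Example 1.** Three employees share ten used laptops, rated for speed, battery life and screen quality. Four laptops have the ratings $(0,2,2)$, $(2,0,2)$, $(2,2,0)$ and $(1,1,1)$. The other six have the six nonnegative integer ratings with sum $2$. Each weaker laptop is dominated by itself and by exactly two stronger ones, and every pair of stronger laptops occurs in this way. The counting bound on total satisfaction is thus $4+6\cdot3=22$. Since the four stronger laptops cannot go to four different employees, the optimum is only $21$. The preference graph is the one in [7, Figure 3].

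In this paper we ask how the number of criteria governs the problem. How much of the counting bound can be lost with $d$ criteria, and how well can the optimum be approximated? One might expect a gradual deterioration as $d$ grows. It turns out that the deterioration is complete at $d=4$.

### 1.1 Contribution of the paper

All approximation ratios refer to total satisfaction. Let
$$\rho_k=1+\frac1k-\Big(1-\frac1k\Big)^{k-1},$$
so that $\rho_2=1$, $\rho_3=8/9$, and $\rho_k>1-1/\mathrm e$ for all $k\geq2$. We first show that a fraction $\rho_k$ of the counting bound can always be achieved, and that this is best possible. We also observe that good allocations always exist for two criteria (Section 3).

Our main result is a reduction from arbitrary preference graphs to four criteria (Section 4). For every fixed $k$, it preserves the optimum per item and the counting bound per item up to an arbitrarily small error. It also preserves the existence of a good allocation. This has the following consequences.

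1. For every fixed $k$, an $\alpha$-approximation for four criteria gives an $(\alpha-\varepsilon)$-approximation for all preference graphs.
2. The constant $\rho_k$ is best possible already for four criteria.
3. Unless $\mathsf P=\mathsf{NP}$, four criteria admit no polynomial-time approximation scheme for any fixed $k\ge3$. If $k$ is part of the input, the best achievable constant ratio is $1-1/\mathrm e$. Both statements hold even on instances that have a good allocation.

Behind the reduction is a theorem that does not depend on the objective. Every system of constraints of bounded arity over a fixed domain can be replaced by one of almost the same value whose variables are axis-parallel rectangles and whose constraints are points of the plane.

We then show that four cannot be replaced by three, unless $\mathsf P=\mathsf{NP}$ (Section 5). For three criteria and every fixed $k\ge3$ the problem is NP-hard, but it has a polynomial-time approximation scheme when the ratings are given. For three agents we determine the worst-case fraction of the counting bound for every $d$. It is $1$ for $d\le2$, it is $17/18$ for $d=3$, and it is $8/9$ for $d\ge4$.

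### 1.2 Related work

The paper [7] and its companion [8] on maximum dissatisfaction give exact algorithms and NP-hardness results. The problem is a special case of welfare maximization with submodular valuations, for which $1-1/\mathrm e$ is the optimal ratio [17, 26]. It is also close to Set $k$-Cover, where a random assignment achieves this ratio [1]. Our lower bound in terms of $\rho_k$ refines that argument. Appendix A adapts the known hardness constructions [14, 15, 17] to unrestricted preference graphs; the new step is the passage to four criteria.

The least number of criteria defining an order is its dimension [12]. Particular covering problems for rectangles are known to be APX-hard [3, 5, 6]. These results do not give a reduction that preserves the approximation ratio of an arbitrary problem.

The construction closest to ours is that of Pach and Tardos [21, 22], who define rectangles by prefixes of digit strings and keep those whose two last digits are equal. We use the same kind of rectangles, but let the two last digits encode a variable of the given instance. The encoding is a variant of the inner product function. Its pseudorandomness goes back to Chor and Goldreich [9], and it is a standard tool in lifting theorems (see, e.g., [18]). The pattern of layers also resembles the multilayered proof systems of [25].

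For three criteria we rely on Schnyder's theorem [24]. Planar graphs in which every range is connected are familiar from geometric local search [19]. Our algorithm instead uses separators with vertex costs [2, 11], after setting aside a few expensive vertices, an idea that appears in work of Dvořák [13].

## 2 Preliminaries

We follow the notation of [7]. Let $G=(V,A)$ be a directed acyclic graph with $n\geq1$ vertices, and let $K=\{1,\dots,k\}$ be the set of agents, where $k\ge2$. The set of items dominating $v$ is $\operatorname{pred}[v]$, and $\operatorname{pred}(v)=\operatorname{pred}[v]\setminus\{v\}$. The graph is *one-way directed bipartite* if it has no directed path of length two.

An *allocation* $\pi$ gives pairwise disjoint sets of items to the agents. We write $\lambda_\pi(U)$ for the set of agents that receive an item of $U\subseteq V$. The total satisfaction is
$$s(\pi)=\sum_{v\in V}|\lambda_\pi(\operatorname{pred}[v])|,$$
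and the total dissatisfaction is $kn-s(\pi)$. Let $S_k(G)$ be the maximum of $s(\pi)$, and let
$$B_k(G)=\sum_{v\in V}\min\{k,|\operatorname{pred}[v]|\}$$
be the counting bound. Then $n\le S_k(G)\le B_k(G)\le kn$. An allocation is *good* if $s(\pi)=B_k(G)$.

We call $G$ a *$d$-criteria graph* if there is an injective map $c\colon V\to\mathbb R^d$, called a *rating*, such that $u\in\operatorname{pred}[v]$ if and only if $c(u)\ge c(v)$ in every coordinate. Breaking ties in each coordinate by the lexicographic order of the vectors does not change dominance. We may therefore assume, when convenient, that no two items tie in any criterion.

> **Min-Sum Dissatisfaction with $d$ Criteria**
>
> **Input:** A set $K$ of agents, a $d$-criteria graph $G$ with an integer rating, and an integer $\Delta$.
>
> **Question:** Is there an allocation with total dissatisfaction at most $\Delta$?

Most of our arguments take place in a more general setting. A *constraint system* $H$ consists of a finite set $X$ of variables, a nonempty finite family $E$ of subsets of $X$, called *edges*, and a rational *payoff* $P_e\colon K^e\to[0,1]$ for every edge $e$. Edges may be empty or repeated. The *rank* of $H$ is the largest size of an edge. For a coloring $\chi\colon X\to K$ we put
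$$\operatorname{val}(H,\chi)=\frac1{|E|}\sum_{e\in E}P_e(\chi|_e),\qquad \operatorname{val}(H)=\max_\chi\operatorname{val}(H,\chi).$$

The *standard payoff* of an edge $e$ is $\min\{k,1+|\chi(e)|\}/k$. A coloring is *good* if $|\chi(e)|\ge\min\{k-1,|e|\}$ for every edge $e$. We denote by $H_G$ the system with variable set $V$, one edge $\operatorname{pred}(v)$ for each $v\in V$, and standard payoffs.

## 3 General results

We begin by showing that $H_G$ describes the allocation problem exactly.

**Lemma 1.** *Every allocation $\pi$ yields a coloring $\chi$ with $kn\operatorname{val}(H_G,\chi)\ge s(\pi)$. Every coloring $\chi$ yields an allocation $\pi$ with $s(\pi)\ge kn\operatorname{val}(H_G,\chi)$. Both conversions take polynomial time. In particular, $S_k(G)=kn\operatorname{val}(H_G)$, and $G$ has a good allocation if and only if $H_G$ has a good coloring.*

*Proof.* Given $\pi$, color every allocated item by its agent and the other items arbitrarily. The first claim follows because $v$ adds at most one agent to $\lambda_\pi(\operatorname{pred}(v))$.

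Given $\chi$, process the items in topological order. If $\lambda_\pi(\operatorname{pred}(v))\ne K$, give $v$ to an agent outside this set, choosing $\chi(v)$ if possible. Otherwise leave $v$ unallocated. Then $\chi(u)\in\lambda_\pi(\operatorname{pred}[u])$ for every $u$, and so $\chi(\operatorname{pred}(v))\subseteq\lambda_\pi(\operatorname{pred}(v))$ for every $v$. Hence
$$|\lambda_\pi(\operatorname{pred}[v])|=\min\{k,1+|\lambda_\pi(\operatorname{pred}(v))|\}\ge\min\{k,1+|\chi(\operatorname{pred}(v))|\}.$$
Summing over $v$ gives the second claim. The remaining statements follow from the definitions. ∎

**Theorem 2.** *For any preference graph $G$ and any number $k\geq2$ of agents, an allocation with $s(\pi)\ge\rho_kB_k(G)$ can be computed in time polynomial in $n$ and $k$. For every $k\geq2$, we have $\inf_G S_k(G)/B_k(G)=\rho_k$.*

*Proof.* For each $v$ choose a set $W_v\subseteq\operatorname{pred}(v)$ of size $m_v=\min\{k-1,|\operatorname{pred}(v)|\}$. Under a uniformly random coloring, the expectation of $1+|\chi(W_v)|$ is the sum of the first $m_v+1$ terms of the nonincreasing sequence
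$$1,\ 1,\ 1-\tfrac1k,\ (1-\tfrac1k)^2,\ \dots$$
The first $k$ terms have average $\rho_k$. The expectation is therefore at least $\rho_k(m_v+1)=\rho_k\min\{k,|\operatorname{pred}[v]|\}$.

If $j$ colors already occur on $W_v$ and $f$ of its variables are still uncolored, the expected number of colors on $W_v$ is $k-(k-j)(1-1/k)^f$. We can thus apply the method of conditional expectations, followed by Lemma 1.

For tightness we may assume that $k\ge3$. Take $N$ sources and, for each ordered $(k-1)$-tuple of sources, a sink whose in-neighbors are the entries of the tuple. Suppose that agent $i$ receives a fraction $y_i$ of the sources. By concavity, the average number of agents dominating a sink is at most
$$1+\sum_{i\in K}\big(1-(1-y_i)^{k-1}\big)\le k\rho_k.$$
Hence $S_k\le N+k\rho_kN^{k-1}$, whereas $B_k\ge kN(N-1)\cdots(N-k+2)$. Let $N$ tend to infinity. ∎

The next lemma allows us to disregard items with very many predecessors.

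**Lemma 3.** *Fix $k$ and a rational $\eta\in(0,1)$, and let $R=\lceil(k^2/\eta)\ln(k/\eta)\rceil$. Call an edge of $H_G$ large if it has more than $R$ variables. Let $\operatorname{val}^*(\chi)$ be the value of $\chi$ when every large edge is counted with payoff $1$. From any coloring $\chi$ we can compute in polynomial time a coloring $\chi'$ with $\operatorname{val}(H_G,\chi')\ge\operatorname{val}^*(\chi)-\eta$.*

*Proof.* If $e$ is large, let $W_e$ be any $R$ of its variables. Otherwise let $W_e\subseteq e$ consist of $\min\{k-1,|\chi(e)|\}$ variables of distinct colors. Independently for each variable, with probability $\eta/k$, replace its color by a uniformly random one. Let $Y_e$ be the standard payoff of $W_e$ under the new coloring. It is at most the new payoff of $e$.

If $e$ is not large, then with probability at least $1-\eta$ no variable of $W_e$ is recolored. So $\mathbb E\,Y_e\ge P_e(\chi|_e)-\eta$. If $e$ is large, then some color is missing on $W_e$ with probability at most $k(1-\eta/k^2)^R\le\eta$. So $\mathbb E\,Y_e\ge1-\eta$. Each $Y_e$ depends on at most $R$ variables, and the method of conditional expectations applies. ∎

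For our hardness results we use a variant of the construction in [7]. Given an undirected graph $Q$ and $k\ge3$, let $G_k(Q)$ consist of the vertices of $Q$, a sink with in-neighbors $x$ and $y$ for every edge $xy$ of $Q$, and a directed path of $k-3$ further items that dominate all vertices of $Q$.

**Lemma 4.** *If $Q$ is $3$-colorable, then $G_k(Q)$ has a good allocation. If every $3$-coloring of $Q$ has at least $\mu$ monochromatic edges, then $S_k(G_k(Q))\le B_k(G_k(Q))-\mu$.*

*Proof.* Given a proper $3$-coloring, allocate the path to the agents $4,\dots,k$, every vertex of $Q$ to its color, and the sink of an edge to the color missing on that edge. This allocation is good.

For the second claim, note that the sink of an edge is dominated by exactly $k$ items. If any such sink is dominated by all agents, the path is allocated to $k-3$ distinct agents. The other three agents then define a partial $3$-coloring of $Q$, which is proper on every edge whose sink is dominated by all agents. So in any allocation at least $\mu$ sinks are not dominated by all agents. ∎

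We close this section with the case of two criteria. The argument is the standard one for coloring points with respect to quadrants (see the survey [20]).

**Observation 5.** *For any number of agents, every $2$-criteria graph has a good allocation. It can be computed from a rating in time $O(n\log n)$.*

*Proof.* Assume that there are no ties, and process the items in decreasing order of the first criterion. Maintain the set $T$ of the $k$ processed items that are best on the second criterion, or of all processed items if there are fewer than $k$. An item that enters $T$ and displaces an item $u$ goes to the agent who received $u$. An item that enters without displacing another goes to an agent with no item in $T$. All other items remain unallocated.

The items of $T$ always belong to distinct agents. Immediately after $v$ is processed, $\operatorname{pred}[v]$ consists of the processed items that are at least as good as $v$ on the second criterion. Thus either $\operatorname{pred}[v]\subseteq T$, or $\operatorname{pred}[v]\supseteq T$ and $|T|=k$. ∎

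Orders of width two have dimension at most two [10]. So do the orders defined by planar acyclic graphs with a unique source and a unique sink, both on the outer face [4]. The latter include $s,t$-series-parallel graphs and, after a common sink is added, out-cacti. Observation 5 thus gives a common explanation for three of the tractable classes in [7].

## 4 A reduction from arbitrary preference graphs to four criteria

A constraint system is *rectangular* if its variables are represented by axis-parallel rectangles and its edges by distinct points of the plane, so that the following conditions hold:

- a variable belongs to an edge if and only if its rectangle contains the point of that edge;
- no rectangle is a single point or is contained in the rectangle of another variable.

The *incidence graph* of a system has an arc from each variable to each edge containing it. For a rectangular system this is a $4$-criteria graph. Indeed, rate $[\alpha,\beta]\times[\gamma,\delta]$ by $(-\alpha,\beta,-\gamma,\delta)$ and regard points as degenerate rectangles. Dominance is then the same as containment.

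We call $H'=(X',E')$ a *lift* of $H=(X,E)$ if there are maps $\varphi\colon X'\to X$ and $\psi\colon E'\to E$ such that

- all edges of $H$ have the same number of preimages under $\psi$, and
- $\varphi$ maps every edge $e'$ bijectively onto $\psi(e')$, and these two edges have the same payoff under this bijection.

A coloring $\chi$ of $H$ gives a coloring $\chi\circ\varphi$ of $H'$ with the same value, which is good if $\chi$ is good. Hence $\operatorname{val}(H')\ge\operatorname{val}(H)$. In general the value can increase substantially, since different copies of a variable may be colored differently.

We say that a construction of lifts has *loss* at most $\eta$ if from every coloring $\chi'$ of $H'$ we can compute in polynomial time a coloring $\chi$ of $H$ with $\operatorname{val}(H,\chi)\ge\operatorname{val}(H',\chi')-\eta$. A lift of a lift is a lift, and the losses add up.

**Theorem 6.** *Fix integers $k\geq2$ and $r\geq1$, and $\varepsilon>0$. Given a constraint system $H$ of rank at most $r$ with arbitrary payoffs, we can construct in polynomial time a rectangular lift $H'=(X',E')$ with loss at most $\varepsilon$ and with $|X'|\le\varepsilon|E'|$. In particular,*
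$$\operatorname{val}(H)\le\operatorname{val}(H')\le\operatorname{val}(H)+\varepsilon.$$

The idea of the proof is as follows. We distribute the variables over a constant number of layers, so that an edge has at most one variable in each layer. The name of its variable in layer $j$ is split into two random shares $a_j$ and $b_j$. The shares $a_1,a_2,\dots$ become the digits of the first coordinate of a point, and the shares $b_j$, in reverse order, become the digits of the second coordinate. A rectangle of layer $j$ fixes both shares of its own layer and only one share of every other layer. The task is to show that these single shares are of almost no use to a coloring.

We first describe the shares. For a prime $p$ let $\Omega=\mathbb F_p^2$. For $a=(a',a'')$ and $b=(b',b'')$ in $\Omega$ define
$$g(a,b)=a'b'+a''+b''.$$
For $z\in\mathbb F_p$ let $\Gamma_z=\{(a,b)\in\Omega^2: g(a,b)=z\}$. Each $\Gamma_z$ has $p^3$ elements.

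**Lemma 7.** *For all $z\in\mathbb F_p$ and all $\Omega_1,\Omega_2\subseteq\Omega$,*
$$\left|\frac{|\Gamma_z\cap(\Omega_1\times\Omega_2)|}{p^3}-\frac{|\Omega_1||\Omega_2|}{p^4}\right|\le\frac1{\sqrt p}.$$

*Proof.* Let $N(a)$ be the number of $b\in\Omega_2$ with $g(a,b)=z$, and choose $a\in\Omega$ uniformly at random. Each event $g(a,b)=z$ has probability $1/p$. The events for two distinct values of $b$ are independent if these values differ in the first coordinate, and disjoint otherwise. So $N(a)$ has mean $|\Omega_2|/p$ and variance at most $|\Omega_2|/p\le p$. It follows that
$$\sum_{a\in\Omega_1}\big|N(a)-|\Omega_2|/p\big|\le p^2\sqrt p,$$
and we divide by $p^3$. ∎

We now treat a single layer. Let $H$ have rank at most $r$, and let its variables be partitioned into $X^-$, $X^0$ and $X^+$ so that every edge has at most one variable in $X^0$. Let $z\colon X^0\to\mathbb F_p$ be any map. Put $z(e)=z(x)$ if the edge $e$ contains $x\in X^0$, and $z(e)=0$ if $e$ misses $X^0$. The system $H^\sharp$ has the following variables:

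- $(x,b)$ for $x\in X^-$ and $b\in\Omega$;
- $(x,a,b)$ for $x\in X^0$ and $(a,b)\in\Gamma_{z(x)}$;
- $(x,a)$ for $x\in X^+$ and $a\in\Omega$.

For every edge $e$ of $H$ and every $(a,b)\in\Gamma_{z(e)}$, it has an edge $(e,a,b)$. This edge consists of the corresponding copies of the variables of $e$ and has the payoff of $e$. Clearly, $H^\sharp$ is a lift of $H$.

**Lemma 8.** *For every positive integer $t$, the lift $H^\sharp$ has loss at most $\eta=\sqrt{k/t}+k^{rt}/\sqrt p$.*

*Proof.* Fix a coloring $\chi^\sharp$ of $H^\sharp$. For every pair $(a,b)\in\Omega^2$, whatever the value of $g(a,b)$, define a coloring $\chi_{a,b}$ of $X^-\cup X^+$ by
$$\chi_{a,b}(x)=\chi^\sharp(x,b)\quad(x\in X^-),\qquad \chi_{a,b}(x)=\chi^\sharp(x,a)\quad(x\in X^+).$$

Partition the edges of $H$ into nonempty *groups*. The edges containing a given variable of $X^0$ form one group, and an edge that misses $X^0$ forms a group by itself. All edges of a group $F$ have the same value of $z$, which we denote by $z(F)$.

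Let $P_e(a,b,i)$ be the payoff of $e$ when its variable in $X^0$, if it has one, gets color $i$ and its other variables are colored by $\chi_{a,b}$. Set
$$\Phi_F(a,b)=\max_{i\in K}\frac1{|F|}\sum_{e\in F}P_e(a,b,i).$$
For a group $F$ and a pair $(a,b)\in\Gamma_{z(F)}$, the edges $(e,a,b)$ with $e\in F$ share their copy of a variable in $X^0$, if they have one. Their average payoff is therefore at most $\Phi_F(a,b)$, and hence
$$\operatorname{val}(H^\sharp,\chi^\sharp)\le\sum_F\frac{|F|}{|E|}\ \mathbb E_{(a,b)\in\Gamma_{z(F)}}\Phi_F(a,b).\tag{1}$$

**Claim 1.** *For every group $F$, the average of $\Phi_F$ over $\Gamma_{z(F)}$ exceeds its average over $\Omega^2$ by at most $\eta$.*

*Proof.* Draw $e_1,\dots,e_t$ independently and uniformly from $F$, and let
$$\widetilde\Phi(a,b)=\max_{i\in K}\frac1t\sum_{h=1}^tP_{e_h}(a,b,i).$$
Fix $(a,b)$. Each of the $k$ sample averages has variance at most $1/(4t)$. The largest of their $k$ deviations is at most the square root of the sum of the squared deviations. Therefore, in expectation over the sample,
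$$\mathbb E\,|\widetilde\Phi(a,b)-\Phi_F(a,b)|\le\tfrac12\sqrt{k/t}.\tag{2}$$

Now fix the sample instead. The value $\widetilde\Phi(a,b)$ is determined by the colors that $\chi_{a,b}$ gives to at most $rt$ variables. Each of these colors depends only on $a$ or only on $b$. Thus $\Omega^2$ is partitioned into at most $k^{rt}$ sets of the form $\Omega_1\times\Omega_2$, on each of which $\widetilde\Phi$ has a constant value in $[0,1]$. By Lemma 7, the averages of $\widetilde\Phi$ over $\Gamma_{z(F)}$ and over $\Omega^2$ differ by at most $k^{rt}/\sqrt p$. Take the expectation over the sample and apply (2) to both averages. △

By (1) and Claim 1, there is a single pair $(a,b)\in\Omega^2$ with
$$\sum_F\frac{|F|}{|E|}\Phi_F(a,b)\ge\operatorname{val}(H^\sharp,\chi^\sharp)-\eta.$$
The left-hand side is the value of the coloring of $H$ that extends $\chi_{a,b}$ by the best color for each variable of $X^0$. We find such a coloring by trying all $p^4$ pairs. ∎

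*Proof of Theorem 6.* Choose a constant $D\ge\max\{3,r,r^2/\varepsilon\}$, and assign every variable to one of the *layers* $1,\dots,D$. Under a uniformly random assignment, an edge has two variables in the same layer with probability at most $\binom r2/D\le\varepsilon/2$. By conditional expectations, we find an assignment in which this happens for at most a fraction $\varepsilon/2$ of the edges. Give each such edge private copies of its variables, placed in distinct layers.

The resulting system $H_0=(X_0,E_0)$ is a lift of $H$. Restricting a coloring to the original variables shows that its loss is at most $\varepsilon/2$.

Choose a constant $t$ with $\sqrt{k/t}\le\varepsilon/(4D)$. Then choose the least prime $p$ with
$$p>|X_0|,\qquad p\ge1/\varepsilon,\qquad k^{rt}/\sqrt p\le\varepsilon/(4D).$$
By Bertrand's postulate, $p$ is bounded by a linear function of $|X_0|$. Give the variables $x\in X_0$ distinct nonzero *names* $z(x)\in\mathbb F_p$. For $e\in E_0$, let $z_j(e)$ be the name of its variable in layer $j$, or $0$ if there is none.

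For $j=1,\dots,D$ let $H_j=H_{j-1}^\sharp$, where $X^-$, $X^0$ and $X^+$ consist of the layers before, equal to, and after $j$, respectively. Copies inherit the layer and the name of their variable. By Lemma 8, each step has loss at most $\varepsilon/(2D)$. So $H'=H_D$ is a lift of $H$ with loss at most $\varepsilon$.

The edges of $H'$ are the tuples
$$(e;\,a_1,\dots,a_D;\,b_1,\dots,b_D)\quad\text{with } e\in E_0\text{ and } g(a_j,b_j)=z_j(e)\text{ for all }j.$$
Its variables in layer $j$ are the tuples
$$(x;\,a_1,\dots,a_j;\,b_j,\dots,b_D)\quad\text{with $x\in X_0$ in layer $j$ and } g(a_j,b_j)=z(x).$$
Thus $|E'|=|E|\,p^{3D}$ and $|X'|=|X_0|\,p^{2D+1}\le|E'|/p\leq\varepsilon|E'|$. Both numbers are polynomial in the size of $H$. It remains to verify the geometry.

**Claim 2.** *The system $H'$ is rectangular.*

*Proof.* A variable in layer $j$ belongs to an edge if and only if they agree in $a_1,\dots,a_j$ and in $b_j,\dots,b_D$. Indeed, such agreement gives $z_j(e)=g(a_j,b_j)=z(x)\ne0$, and hence $x\in e$.

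Identify $\Omega$ with the digits $0,\dots,q-1$, where $q=p^2$, and number the edges $e\in E_0$ by $\operatorname{no}(e)\in\{0,\dots,m-1\}$, where $m=|E_0|$. Represent an edge of $H'$ by the point
$$\big(\,m\cdot(a_1a_2\dots a_D)_q+\operatorname{no}(e),\ \ (b_Db_{D-1}\dots b_1)_q\,\big),$$
where $(\cdots)_q$ denotes a number written in base $q$. These points are distinct.

Fixing $a_1,\dots,a_j$ confines the first coordinate to an interval of $mq^{D-j}$ integers. Fixing $b_D,\dots,b_j$ confines the second coordinate to an interval of $q^{j-1}$ integers. Represent the variable by the product of these two intervals. This gives the required incidences.

Since $x$ is determined by $(a_j,b_j)$, distinct variables of one layer have disjoint rectangles. A rectangle of an earlier layer has strictly larger width and strictly smaller height than one of a later layer. So no rectangle contains another. As $D\ge2$, no rectangle is a single point. △

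This completes the proof of Theorem 6. ∎

We now apply the theorem to allocations. No assumption is made on the height or the degrees of the given preference graph.

**Theorem 9.** *Fix $k\ge2$ and $\varepsilon>0$. Given any preference graph $G$ with $n$ items, we can construct in polynomial time a one-way directed bipartite $4$-criteria graph $G'$ with $n'$ items, together with a rating, such that:*

*(a) $|B_k(G')/n'-B_k(G)/n|\le\varepsilon$ and $|S_k(G')/n'-S_k(G)/n|\le\varepsilon$;*

*(b) from every allocation $\pi'$ for $G'$ we can compute in polynomial time an allocation $\pi$ for $G$ with $s(\pi)/n\ge s(\pi')/n'-\varepsilon$;*

*(c) if $G$ has a good allocation, then so does $G'$.*

*Proof.* We may assume that $\varepsilon<1$ is rational. Let $\eta=\varepsilon/(3k)$ and take $R$ from Lemma 3; note that $R\geq k$. Obtain $\widehat H$ from $H_G$ by replacing every large edge with an edge of $k-1$ new private variables, again with the standard payoff. Then $\widehat H$ has rank at most $R$. Let $H'=(X',E')$ be its rectangular lift from Theorem 6, with $\eta$ in place of $\varepsilon$, and let $G'$ be the incidence graph of $H'$.

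The edges of $H_{G'}$ are those of $H'$ together with $|X'|$ empty edges. The empty edges added in this way make up at most a fraction $\eta$ of all edges. Adding them therefore changes the edge average of any quantity in $[0,1]$ by at most $\eta$.

The average of $\min\{k,1+|e|\}/k$ equals $B_k(G)/(kn)$ in each of $H_G$, $\widehat H$ and $H'$. It equals $B_k(G')/(kn')$ in $H_{G'}$. This proves the first inequality in (a).

A coloring of $H_G$ extends to $\widehat H$ so that all new edges have payoff $1$. It then lifts to $H'$, and good colorings remain good in both steps. By Lemma 1, this proves (c) and the inequality $S_k(G')/n'\ge S_k(G)/n-\varepsilon$.

Conversely, an allocation $\pi'$ gives a coloring of $H'$ of value at least $s(\pi')/(kn')-\eta$. We turn it into a coloring of $\widehat H$ by Theorem 6, and then into a coloring of $H_G$ by Lemma 3, losing at most $\eta$ each time. Lemma 1 now gives (b), since $3k\eta=\varepsilon$. Applying (b) to an optimal allocation completes the proof of (a). ∎

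**Corollary 10.** *Fix $k\ge2$ and $\alpha\in(0,1]$. Suppose that total satisfaction has a polynomial-time $\alpha$-approximation on $4$-criteria graphs with a given rating. Then, for every $\varepsilon>0$, it has a polynomial-time $(\alpha-\varepsilon)$-approximation on all preference graphs.*

*Proof.* Apply Theorem 9 with $\varepsilon/2$, run the algorithm on $G'$, and use (b). The resulting allocation satisfies $s(\pi)\ge\alpha S_k(G)-\varepsilon n\ge(\alpha-\varepsilon)S_k(G)$. ∎

For the next consequences we use two published results.

- **Gap $3$-colorability** [15]. There is a constant $\gamma>0$ for which it is NP-hard to distinguish $5$-regular graphs that are $3$-colorable from $5$-regular graphs in which every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.
- **Parallel repetition** [23]. If a two-prover one-round game has value at most $1-\gamma'<1$, then its $t$-fold parallel repetition has value at most $\beta^t$. Here $\beta<1$ depends only on $\gamma'$ and on the number of possible answers.

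**Corollary 11.** *The following statements hold for one-way directed bipartite $4$-criteria graphs $G$ with a given rating.*

*(a) For every $k\ge2$, the infimum of $S_k(G)/B_k(G)$ is $\rho_k$.*

*(b) For every $k\ge3$ there is $\alpha_k<1$ such that it is NP-hard to distinguish graphs with a good allocation from graphs with $S_k(G)\le\alpha_kB_k(G)$.*

*(c) For every $\varepsilon>0$ there is a constant $k$ for which (b) holds with $\alpha_k\le1-1/\mathrm e+\varepsilon$.*

*Proof.* Suppose that $S_k(G)\le\alpha B_k(G)$ with $\alpha\le1$. Since $B_k(G')\ge n'$, Theorem 9(a) gives $S_k(G')\le(\alpha+2\varepsilon)B_k(G')$. Together with Theorem 9(c), this shows that it suffices to prove the three statements for unrestricted preference graphs.

For (a) this is Theorem 2. For (b), apply Lemma 4 to the instances $Q$ of gap $3$-colorability, and note that $B_k(G_k(Q))=O(k^2|E(Q)|)$. The proof for (c) is given in Appendix A. ∎

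Together with Theorem 2, part (c) shows that $1-1/\mathrm e$ is the optimal constant ratio for four criteria when $k$ is part of the input, unless $\mathsf P=\mathsf{NP}$.

## 5 An approximation scheme for three criteria

We use Schnyder's theorem [24] in two forms.

- The vertex–edge incidence order of a planar graph has dimension at most three, and three linear orders realizing it can be computed in polynomial time.
- A graph is planar if its vertices have three linear orders with the following properties: no vertex precedes another in all three orders, and for every edge $xx'$ and every other vertex $y$, some order puts $y$ before both $x$ and $x'$.

**Theorem 12.** *For every fixed $k\ge3$, Min-Sum Dissatisfaction with $3$ Criteria is NP-complete.*

*Proof.* Membership in NP is clear. Deciding whether a planar graph $Q$ is $3$-colorable is NP-hard [16]. Schnyder's theorem gives a rating of the vertices and sinks of $G_k(Q)$ by three criteria. We rate the $k-3$ items of the path, in their order, above all other items on every criterion. The result follows from Lemma 4 with $\Delta=kn-B_k(G_k(Q))$. ∎

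An *orthant system* is a constraint system whose variables are given as points of $\mathbb R^3$, no two sharing a coordinate, and in which every edge consists of all variables that exceed some point of $\mathbb R^3$ in every coordinate. If $G$ is a $3$-criteria graph, then $H_G$ is an orthant system. The next lemma is a standard consequence of Schnyder's theorem, and we include the short proof.

**Lemma 13.** *For every set $U$ of variables of an orthant system, we can compute in polynomial time a planar graph $T_U$ on $U$ in which every nonempty set $e\cap U$, for $e\in E$, induces a connected subgraph.*

*Proof.* Let $M$ be the set of maximal points of $U$, and write $x\wedge x'$ for the coordinatewise minimum. Join $x,x'\in M$ if no third point $y\in M$ satisfies $y\ge x\wedge x'$. The three coordinate orders show that this graph is planar. Attach every point of $U\setminus M$ as a leaf to a point of $M$ that dominates it. An edge of the system that contains such a leaf also contains its neighbor. So it remains to show that $e\cap M$ is connected.

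Suppose that $e\cap M$ splits into two nonempty parts with no adjacency between them. Choose $x$ in the first part and $x'$ in the second so that the coordinate sum of $x\wedge x'$ is maximal. There is a third point $y\in M$ with $y\ge x\wedge x'$, and it lies in $e$. By symmetry, assume that $y$ is in the first part. Then $y\wedge x'\ge x\wedge x'$. Since $x$ does not dominate $x'$, we have $x_i<x'_i$ for some $i$. In this coordinate $y_i>x_i$, so $(y\wedge x')_i>(x\wedge x')_i$. This contradicts the choice of $x$ and $x'$. ∎

We also need the planar separator theorem with vertex costs [2, 11]. It states that there is an absolute constant $C$ with the following property. Given a planar graph with nonnegative vertex weights and costs, one can find in polynomial time a vertex set $Z$ of total cost at most
$$C\Big(\sum_x\operatorname{cost}(x)^2\Big)^{1/2}$$
such that every component left after deleting $Z$ has at most $2/3$ of the total weight.

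**Theorem 14.** *Fix $k\geq2$, $r\geq1$ and $\varepsilon\in(0,1)$. Given an orthant system $H$ of rank at most $r$ with arbitrary payoffs, a coloring of value at least $\operatorname{val}(H)-\varepsilon$ can be computed in polynomial time.*

*Proof.* Let $m=|E|$, and set
$$L=1+\lfloor\log_{3/2}m\rfloor,\qquad\theta=\frac{\varepsilon^2}{24C^2rL},\qquad h=\Big\lceil\frac{2r}{\varepsilon\theta}\Big\rceil.$$
We build a rooted tree whose nodes are pairs $(U,F)$, where $U\subseteq X$ and $F$ is a family of edges that all meet $U$. The root consists of $X$ and all nonempty edges. Let $d_F(x)$ be the number of edges of $F$ containing $x$. A node is processed by the first of the following rules that applies.

1. *Leaf.* If $F$ is empty, or if the node has $h$ branching nodes as proper ancestors, we stop and *discard* the edges of $F$.
2. *Branching node.* If some $x\in U$ has $d_F(x)\ge\theta|F|$, we *select* one such $x$. The edges $e\in F$ with $e\cap U=\{x\}$ are *completed* at this node. The only child consists of $U\setminus\{x\}$ and the other edges of $F$.
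3. *Splitting node.* Otherwise, we assign every $e\in F$ to one variable of $e\cap U$. The weight of $x\in U$ is the number of edges assigned to it, and its cost is $d_F(x)$. We find a separator $Z$ of $T_U$ and *discard* the edges of $F$ that meet $Z$. For every component $W$ of $T_U-Z$ we create a child, consisting of $W$ and the edges $e\in F$ with $e\cap U\subseteq W$.

By Lemma 13, an edge that is not discarded at a splitting node passes to exactly one child. Each child of a splitting node has at most $\frac23|F|$ edges. Thus every edge passes through at most $L$ splitting nodes. The nodes whose set $U$ contains a given variable lie on one path, so each variable is selected at most once. The tree has depth at most $|X|+L$ and polynomial size.

**Claim 1.** *At most $\varepsilon m/2$ edges are discarded at splitting nodes.*

*Proof.* For a splitting node $\nu=(U,F)$, write $f_\nu=|F|$. Put $d_\nu(x)=d_F(x)$ for $x\in U$ and $d_\nu(x)=0$ otherwise. We have $\sum_\nu f_\nu\le Lm$. By the separator theorem and the Cauchy–Schwarz inequality, the number of edges in question is at most
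$$C\sum_\nu\Big(\sum_xd_\nu(x)^2\Big)^{1/2}\le C\,(Lm)^{1/2}\Big(\sum_x\sum_\nu\frac{d_\nu(x)^2}{f_\nu}\Big)^{1/2}.\tag{3}$$

Fix a variable $x$ and let $d=d_E(x)$. The splitting nodes containing $x$ lie on a path, along which $f_\nu$ shrinks each time by a factor of $2/3$ or less. Moreover, $d_\nu(x)\le\min\{d,\theta f_\nu\}$. The terms with $f_\nu\ge d/\theta$ are at most $d^2/f_\nu$, and they sum to at most $3\theta d$. The other terms are at most $\theta^2f_\nu$, and they also sum to at most $3\theta d$.

Since $\sum_xd_E(x)\le rm$, the right-hand side of (3) is at most $Cm\sqrt{6\theta rL}=\varepsilon m/2$. △

**Claim 2.** *At most $\varepsilon m/2$ edges are discarded at leaves.*

*Proof.* A branching node that selects $x$ has $|F|\le d_E(x)/\theta$. Summing over all branching nodes gives $\sum|F|\le rm/\theta$. An edge discarded at a leaf is counted $h$ times in this sum, and $rm/(\theta h)\le\varepsilon m/2$. △

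For a node $(U,F)$ and $e\in F$, all variables of $e\setminus U$ have been selected at proper ancestors of the node. This follows by induction from the three rules. Hence the payoff of a completed edge is determined by the colors of the variables selected on the path from the root to the node where it is completed.

We can therefore maximize the total payoff of the completed edges by dynamic programming. A state consists of a node and a coloring of the at most $h$ variables selected at its proper ancestors. At a branching node we try the $k$ colors for the selected variable, and at a splitting node we add the values of the children. Variables that are never selected are colored arbitrarily.

Empty edges have constant payoffs, and at most $\varepsilon m$ edges are discarded. So the resulting coloring has value at least $\operatorname{val}(H)-\varepsilon$. Finally, $h=O(r^2\varepsilon^{-3}L)$, so the number $k^h$ of states per node is polynomial in $m$. ∎

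**Theorem 15.** *Fix $k\ge2$ and $\varepsilon>0$. Given a $3$-criteria graph $G$ with a rating, we can compute in polynomial time an allocation $\pi$ with*
$$s(\pi)\ge S_k(G)-\varepsilon n\ge(1-\varepsilon)S_k(G).$$

*Proof.* We may assume that $\varepsilon<1$ is rational. Let $\eta=\varepsilon/(2k)$ and take $R$ from Lemma 3. The edges of $H_G$ that are not large form an orthant system of rank at most $R$. Theorem 14 gives a coloring $\chi$ with $\operatorname{val}^*(\chi)\ge\operatorname{val}(H_G)-\eta$. By Lemmas 3 and 1, we obtain an allocation with $s(\pi)\ge S_k(G)-2\eta kn$. ∎

By Corollary 11(b), Theorem 15 does not extend to four criteria for any $k\ge3$, unless $\mathsf P=\mathsf{NP}$. For three agents, the two cases also differ in how much of the counting bound can be lost.

**Theorem 16.** *The infimum of $S_3(G)/B_3(G)$ over all $3$-criteria graphs is $17/18$.*

*Proof.* Apply Lemma 13 to $H_G$ with $U=V$, and color $T_V$ properly with four colors. Merge two color classes, chosen uniformly at random. Every set $\operatorname{pred}(v)$ with at least two elements contains two vertices adjacent in $T_V$. It thus becomes monochromatic with probability at most $1/6$. Such an item $v$ contributes $3$ to $B_3(G)$ and, in expectation, at least $3-1/6$ to $3n\operatorname{val}(H_G,\chi)$. Every other item contributes the same amount to both. Lemma 1 gives $S_3(G)\ge\frac{17}{18}B_3(G)$.

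For tightness, take the graph of Example 1 with a rating without ties. Replace each sink by $N$ copies that are consecutive on every criterion and appear in opposite orders on the first two. This is a $3$-criteria graph with $B_3=4+18N$. Some pair of sources is not held by two different agents, so $S_3\le4+17N$. Let $N$ tend to infinity. ∎

## 6 Conclusions

We have classified the allocation problem of [7] by the number of criteria that define the common preferences. With two criteria a good allocation always exists. With three criteria and a fixed number $k\ge3$ of agents, the problem is NP-hard, but total satisfaction can be approximated arbitrarily well from the ratings. With four criteria, both the approximation threshold and the worst-case fraction of the counting bound are those of arbitrary preference graphs. Theorems 6 and 14 locate the same boundary for arbitrary payoffs of bounded arity over a fixed domain.

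Three questions remain open. First, the exponent in the running time of Theorem 15 depends on $k$, and we do not know whether three criteria admit an approximation scheme when $k$ is part of the input. Second, the worst-case fraction of the counting bound for three criteria is determined here only for $k\le3$. Third, Corollary 10 shows that two approximation thresholds coincide for every fixed $k$, but does not give their common value.

## Appendix A. Proof of Corollary 11(c)

It remains to prove the statement for unrestricted preference graphs. We adapt the constructions of [14, 15, 17].

Let $Q$ be an instance of gap $3$-colorability. In the associated game, the verifier picks a random vertex and a random incident edge. One prover receives the edge and answers with one of the six proper colorings of its ends. The other receives the vertex and answers with a color. They win if they agree on the vertex. For a no-instance, the value is at most $1-\gamma/2$.

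In the $t$-fold repetition, the questions are tuples $w\in E(Q)^t$ and $u\in V(Q)^t$ that are incident in every coordinate. For a no-instance, the value is at most $\beta^t$ for a constant $\beta<1$. Each of the $6^t$ answers $a$ to $w$ determines an answer $\operatorname{pr}_{w,u}(a)\in\{1,2,3\}^t$ to $u$.

Let $k=6^t$ and let $r\ge2$ be an integer. The graph $G$ has a source $(w,a)$ for every question $w$ and every answer $a$ to it. It has a sink $(u,w_1,\dots,w_r,\omega)$ for every $u$, all $w_1,\dots,w_r$ incident with $u$, and every map $\omega\colon\{1,2,3\}^t\to\{1,\dots,r\}$. The in-neighbors of this sink are the sources $(w_j,a)$ with $\omega(\operatorname{pr}_{w_j,u}(a))=j$, for $j=1,\dots,r$.

Every sink has exactly $3^t\cdot2^t=k$ in-neighbors, and there are at least as many sinks as sources. For constant $r$ and $t$, the graph has polynomial size.

Suppose that $Q$ has a proper $3$-coloring $f$. Identify the agents with the $t$-tuples $(\tau_1,\dots,\tau_t)$ of permutations of $\{1,2,3\}$. For every $w$, give this agent the source $(w,a)$ in which $a$ colors the ends of the $h$-th edge by $\tau_h\circ f$. Each source goes to exactly one agent. At any sink, the answers of a given agent to $w_1,\dots,w_r$ all have the same projection, so one of them defines an in-neighbor of the sink. Every sink is therefore dominated by all agents, and the allocation is good.

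Now let $Q$ be a no-instance, and fix any allocation. Choose an agent and a sink independently and uniformly at random. Let $A_w$ be the set of answers $a$ for which this agent holds $(w,a)$. Then $\mathbb E|A_w|\le1$ for every $w$, so $M=\sum_j|A_{w_j}|$ has expectation at most $r$. Say that a *collision* occurs if the projections of $A_{w_i}$ and $A_{w_j}$ intersect for some $i\ne j$.

Let $T$ be a positive integer. The probability that $|A_{w_j}|>T$ for some $j$ is at most $r/T$. For a fixed agent and fixed $i\ne j$, the probability that $A_{w_i}$ and $A_{w_j}$ both have size at most $T$ and have intersecting projections is at most $T^2\beta^t$. To see this, let the first prover answer $w$ by a random element of $A_w$. Let the second prover pick a random $w'$ incident with $u$ and answer by the projection of a random element of $A_{w'}$. They answer arbitrarily if the relevant set is empty. This strategy wins with probability at least $1/T^2$ times the probability in question. Thus a collision has probability at most $r/T+r^2T^2\beta^t$.

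Fix everything except $\omega$, and suppose that there is no collision. Then the agent holds no in-neighbor of the sink with probability at least $(1-1/r)^M$. By Jensen's inequality, $\mathbb E(1-1/r)^M\ge(1-1/r)^r$. Finally, the allocation of a sink adds at most one agent dominating it, and every source contributes at most one to the total satisfaction. Hence
$$\frac{S_k(G)}{B_k(G)}\le1-\Big(1-\frac1r\Big)^r+\frac rT+r^2T^2\beta^t+\frac2k.$$
Choosing first $r$, then $T$, and then $t$ sufficiently large makes this at most $1-1/\mathrm e+\varepsilon$. ∎

## References

[1] Z. Abrams, A. Goel, S. Plotkin. Set $k$-cover algorithms for energy efficient monitoring in wireless sensor networks. *Proc. IPSN*, 2004.

[2] L. Aleksandrov, H. Djidjev, H. Guo, A. Maheshwari. Partitioning planar graphs with costs and weights. *ACM J. Exp. Algorithmics* 11, 2006.

[3] A. Badanidiyuru, R. Kleinberg, H. Lee. Approximating low-dimensional coverage problems. *Proc. SoCG*, 2012. arXiv:1112.0689.

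[4] K. A. Baker, P. C. Fishburn, F. S. Roberts. Partial orders of dimension 2. *Networks* 2, 1972.

[5] S. Bhore, T. M. Chan, P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

[6] T. M. Chan, E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Comput. Geom.* 47, 2014.

[7] N. Chiarelli, C. Dallard, A. Darmann, S. Lendl, M. Milanič, P. Muršič, U. Pferschy. Allocation of indivisible items with a common preference graph: Minimizing total dissatisfaction. arXiv:2402.00921.

[8] N. Chiarelli, C. Dallard, A. Darmann, S. Lendl, M. Milanič, P. Muršič, U. Pferschy. Minimizing maximum dissatisfaction in the allocation of indivisible items under a common preference graph. arXiv:2312.01804.

[9] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17, 1988.

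[10] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 1950.

[11] H. N. Djidjev. Partitioning planar graphs with vertex costs: Algorithms and applications. *Algorithmica* 28, 2000.

[12] B. Dushnik, E. W. Miller. Partially ordered sets. *Amer. J. Math.* 63, 1941.

[13] Z. Dvořák. On weighted sublinear separators. *J. Graph Theory* 100, 2022.

[14] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 1998.

[15] U. Feige, M. M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.* 32, 2002.

[16] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.

[17] S. Khot, R. J. Lipton, E. Markakis, A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica* 52, 2008.

[18] P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proc. STOC*, 2017. arXiv:1610.02704.

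[19] N. H. Mustafa, S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.* 44, 2010.

[20] J. Pach, D. Pálvölgyi, G. Tóth. Survey on decomposition of multiple coverings. In *Geometry: Intuitive, Discrete, and Convex*, Springer, 2013.

[21] J. Pach, G. Tardos. Coloring axis-parallel rectangles. *J. Combin. Theory Ser. A* 117, 2010.

[22] J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013. arXiv:1012.1240.

[23] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[24] W. Schnyder. Planar graphs and poset dimension. *Order* 5, 1989.

[25] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34, 2005.

[26] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. *Proc. STOC*, 2008.
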